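\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\vspace{.5em}\noindent\textbf{#1}~}

\begin{document}

\title{Functional Liftings with Laplacian Regularization:
Exact Energies for Singular Superpositions of Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Lifted Energies for Singular Superpositions}
\institute{}
\maketitle

\begin{abstract}
Vogt and Lellmann lifted variational problems with Laplacian regularization to
measure-valued maps and proved that the lifted energy of a graph is at most its
original energy. For integrands that are convex in the Laplacian with growth of
order $r>1$, we turn this inequality into an identity for superpositions of
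graphs. After adding one scalar dual variable, the lifted energy equals the mean
energy of the graphs whenever the coordinate marginals are Lebesgue singular at
almost every point. This holds in all dimensions and covers all countable
mixtures of finite mean energy. Without the singularity assumption, no lifting
has this property. For the unmodified lifting, we compute the loss on
superpositions with fibers of zero length. For differentiable integrands, we
characterize when the loss vanishes, on this class and on all scalar
superpositions. We also give problems for which the new relaxation is tight
while the unmodified one returns the trivial bound zero.

\keywords{functional lifting \and convex relaxation \and curvature
regularization \and superposition \and singular measures.}
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be open and bounded, and let $\Gamma\subset\R^s$ be
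compact and convex with non-empty interior. We study convex substitutes for
\begin{equation}
  F(u)=\int_\Omega f(x,u(x),\Delta u(x))\,dx
\end{equation}
on the set $\cU$ of measurable maps $u\colon\Omega\to\Gamma$ with distributional
Laplacian in $L^r(\Omega;\R^s)$. Throughout, $1<r<\infty$, and $f$ is a Borel
function that is convex in its last argument and satisfies, for some $c_0,C_0>0$,
\begin{equation}\label{eq:growth}
  c_0|\xi|^r-C_0\le f(x,z,\xi)\le C_0(1+|\xi|^r).
\end{equation}
The model case is $f=\rho(x,z)+\frac12|\xi|^2$ with a bounded, non-convex data
term $\rho$, as in curvature-regularized image registration \cite{FM}.

Vogt and Lellmann \cite{VL} introduced a convex functional $\cF$ on maps $\bu$
from $\Omega$ to the probability measures on $\Gamma$. Their main theoretical
result \cite[Prop.~1]{VL} is
\begin{equation}\label{eq:VL}
  \cF(\delta_u)\le F(u)\qquad\text{for }u\in C^2(\Omega;\Gamma).
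\end{equation}
A convex solver need not return a single graph $\delta_u$, however, and one of
their experiments produces a mixture of two. To interpret such an output, one
has to know the lifted energy of a \emph{superposition}
$\bu=\int\delta_{u_\theta}\,d\pi(\theta)$. If it equals
$\int F(u_\theta)\,d\pi(\theta)$ and $\bu$ is a lifted minimizer, then almost
every $u_\theta$ is a global minimizer of $F$. This identity is our subject.

\para{Single graphs}
Vogt, Haase, Bednarski and Lellmann \cite{VHBL} formulated liftings through
continuity equations, including one for the Laplacian, and proved agreement with
$F$ on sufficiently regular graphs. We therefore do not regard equality in
\eqref{eq:VL} as new. Lavenant \cite{Lav} showed under general assumptions that
the largest convex lower semicontinuous lifting is the least mean energy among
all superpositions that represent $\bu$. This involves measures on a function
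space, whereas $\cF$ only requires test functions on $\Omega\times\Gamma$.

\para{Mixtures in first-order models}
For scalar first-order problems, the lifting based on calibrations \cite{ABD}
decomposes by thresholding \cite{PCBC}. Carioni \cite{Car} treated finite
combinations of graphs for the one-dimensional Mumford--Shah functional. The
closest result to ours is due to Bostelmann, Saier and Lellmann
\cite[Lemma~4.2]{BSL}. Under regularity assumptions on the integrand, their
vectorial first-order lifting is linear on finite mixtures of $C^1$ graphs whose
coincidence sets have negligible boundary. We will see that the second-order
lifting $\cF$ fails to be linear already on two smooth disjoint graphs.

\para{Singular measures}
Two Sobolev functions have the same derivatives almost everywhere on the set
where they agree. For uncountably many graphs, this fact needs a replacement. At
first order, it is Alberti's observation \cite{Alb} that a singular measure in
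the plane cannot be decomposed along two transversal families of curves.
De~Philippis, Marchese, Merlo, Pinamonti and Rindler \cite{DMMPR} proved a
counterpart in Carnot groups. The second-order statement that we need is closely
related to their Heisenberg case and can presumably be derived from it. We give
a direct proof by blow-up and counting.

\para{Contribution}
In Section~\ref{sec:form}, we enlarge the set of test functions by means of one
scalar variable and obtain a convex lifting $\cG\ge\cF$ that is still bounded by
the mean energy of every superposition. Sections~\ref{sec:rigid}
and~\ref{sec:main} prove the main result, Theorem~\ref{thm:main}: this bound is
an equality whenever the coordinate marginals of $\bu_x$ are Lebesgue singular
for a.e.\ $x$. The graphs only need finite mean energy. They may be uncountably
many and may intersect in any way. In Section~\ref{sec:old}, we evaluate $\cF$
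itself on superpositions with fibers of zero length. For $f$ differentiable in
$\xi$, we characterize equality on this class and, if $s=1$, on all
superpositions (Theorem~\ref{thm:old}). Section~\ref{sec:ex} shows that the
singularity assumption cannot be dropped and discusses relaxation gaps and
projection.

\section{Lifted energies of superpositions}

\subsection{Continuous formulation}\label{sec:form}

We write $r'=r/(r-1)$ and $B[A]=\operatorname{tr}(A^TBA)$ for $A\in\R^{s\times d}$
and symmetric $B\in\R^{s\times s}$. Convex conjugates refer to the last argument.

\begin{definition}
A \emph{superposition} consists of a probability space $(\Theta,\pi)$ and maps
$u_\theta\in\cU$, jointly measurable in $(x,\theta)$, with $\E F(u)<\infty$.
Here $\E$ denotes integration over $\theta$. Its \emph{fibers} are the measures
$\bu_x=\E\,\delta_{u(x)}$. It is \emph{singular} if, for a.e.\ $x$, each of the
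$s$ coordinate marginals of $\bu_x$ is singular with respect to Lebesgue measure
on $\R$.
\end{definition}

A superposition is singular if its fibers are concentrated on
$\mathcal H^1$-null sets, in particular if $\Theta$ is countable.

The test functions of \cite{VL} are concave in $z$ because integration by parts
produces the term $D_z^2p[\nabla u]$, which $f$ does not control pointwise. We
control it in the mean instead. Fix a parameter $M>0$.

\begin{proposition}\label{prop:GN}
We have $\cU\subset W^{2,r}_{\rm loc}\cap W^{1,2r}_{\rm loc}$. There is
$K=K(r,M,\Omega,\Gamma)$ such that, with
$\omega(x):=\operatorname{dist}(x,\partial\Omega)/K$,
\begin{equation}\label{eq:GN}
  \int_\Omega(\omega|\nabla u|-1)_+^{2r}\,dx
  \le\int_\Omega(|\Delta u|-M)_+^r\,dx\qquad\text{for all }u\in\cU.
\end{equation}
\end{proposition}

\begin{proof}
On concentric balls $U_1,U_2$ of radii $1,2$, we use the interior
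Calder\'on--Zygmund estimate \cite[Ch.~9]{GT} and the Gagliardo--Nirenberg
inequality \cite{Nir}:
\begin{align}
  \|v\|_{W^{2,m}(U_1)}&\le C\big(\|\Delta v\|_{L^m(U_2)}+\|v\|_{L^1(U_2)}\big),
     \quad 1<m<\infty,\label{eq:CZ}\\
  \|\nabla v\|^2_{L^{2r}(U_1)}&\le C\|v\|_{L^\infty(U_1)}\|v\|_{W^{2,r}(U_1)}.
     \label{eq:Nir}
\end{align}
These give the regularity. Let $x_0\in\Omega$,
$R=\operatorname{dist}(x_0,\partial\Omega)/4$ and $v(y)=u(x_0+Ry)$. Split
$\Delta v=g_1+g_2$ with $|g_1|\le R^2M$ and $|g_2|=(|\Delta v|-R^2M)_+$, and put
$e=\|g_2\|_{L^r(U_2)}$. We claim that, with constants independent of $u$ and $x_0$,
\[
  \int_{U_1}(|\nabla v|-C_1)_+^{2r}\,dy\le C_2e^r.
\]
For $e\ge1$, this follows from \eqref{eq:CZ}, \eqref{eq:Nir} and the boundedness
of $\Gamma$ and $\Omega$. For $e<1$, let $v_2$ be the Newtonian potential of
$g_2$, so that $\|v_2\|_{W^{2,r}(U_2)}\le Ce$. By \eqref{eq:CZ} with $m>d$, we
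have $\|v-v_2\|_{W^{1,\infty}(U_1)}\le C_1$. Hence $v_2$ is uniformly bounded on
$U_1$, and \eqref{eq:Nir} for $v_2$ proves the claim.

Scale back and sum over a Whitney cover by such balls, whose doubles have bounded
overlap. Since $\operatorname{dist}(\cdot,\partial\Omega)\le5R$ on each ball,
\[
  \int_\Omega\big(\tfrac15\operatorname{dist}(x,\partial\Omega)|\nabla u|-C_1\big)_+^{2r}dx
  \le C_3\int_\Omega(|\Delta u|-M)_+^r\,dx.
\]
Any $K\ge5\max\{C_1,C_3^{1/(2r)}\}$ now gives \eqref{eq:GN}. \qed
\end{proof}

Consequently, $\E(|\nabla u|^{2r}+|D^2u|^r)$ is locally integrable on $\Omega$
for every superposition. We use jointly measurable versions of the derivatives,
obtained as limits of mollifications.

Adjoining a redundant constraint with a multiplier is a standard way to
strengthen a relaxation; see \cite{CBFG} for multipliers of integral constraints
in variational problems. We apply it to \eqref{eq:GN}. For $0\le\eps\le c_0/2$, let
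\begin{align*}
  f_\eps(x,z,\xi)&:=f(x,z,\xi)-\eps(|\xi|-M)_+^r,\\
  h_\eps(x,B)&:=\sup_{A\in\R^{s\times d}}
     \big\{B[A]-\eps(\omega(x)|A|-1)_+^{2r}\big\}.
\end{align*}
By \eqref{eq:growth}, $f_\eps^*\to f^*$ pointwise as $\eps\to0$. Moreover,
\begin{equation}\label{eq:bounds}
  |f_\eps^*(x,z,g)|\le C(1+|g|^{r'}),\qquad
  0\le h_\eps(x,B)\le C_\eps\Big(\frac{|B|}{\omega^2}+\frac{|B|^{r'}}{\omega^{2r'}}\Big),
\end{equation}
where the first bound is uniform in $\eps$ and the second requires $\eps>0$.

Let $X_\eps$ be the set of pairs $(p,q)$ such that $p\in C^2(\Omega\times\R^s)$
vanishes for $x$ outside a compact subset of $\Omega$, $q$ is bounded and Borel, and
\begin{equation}\label{eq:X}
  q+f_\eps^*(x,z,\nabla_zp)+h_\eps(x,D_z^2p)\le0\quad\text{on }\Omega\times\Gamma.
\end{equation}
For any measurable map $\bu$ into the probability measures on $\Gamma$, define
\begin{equation}\label{eq:G}
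  \cF_\eps(\bu):=\sup_{(p,q)\in X_\eps}\int_\Omega\int_\Gamma(\Delta_xp+q)\,d\bu_x\,dx,
  \qquad
  \cG(\bu):=\sup_{0\le\eps\le c_0/2}\cF_\eps(\bu).
\end{equation}
These functionals are convex, and \eqref{eq:X} is jointly convex in $(p,q,\eps)$.
The value $h_0(x,B)$ is $0$ if $B$ is negative semidefinite and $+\infty$
otherwise. So for $\eps=0$, condition \eqref{eq:X} says that $p(x,\cdot)$ is
concave on $\Gamma$ and $q+f^*(x,z,\nabla_zp)\le0$. Thus $\cF:=\cF_0$ is the
functional of \cite{VL}. (There $q$ may be merely integrable, but the largest
admissible $q$ is bounded.)

On superpositions, the supremum can be taken separately for each $x$. Let
$\mathcal D_\eps=C^2(\R^s)$ for $\eps>0$, and let $\mathcal D_0$ be the subset of
functions that are concave on $\Gamma$. With $u$ and its derivatives evaluated at
$x$, put
\begin{multline*}
  \ell_\eps(x,\phi):=\E\big[\langle\nabla\phi(u),\Delta u\rangle+D^2\phi(u)[\nabla u]\\
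     -f_\eps^*(x,u,\nabla\phi(u))-h_\eps(x,D^2\phi(u))\big].
\end{multline*}

\begin{proposition}\label{prop:fiber}
For every superposition and $0\le\eps\le c_0/2$,
\begin{equation}\label{eq:fiber}
  \cF_\eps(\bu)=\int_\Omega\sup_{\phi\in\mathcal D_\eps}\ell_\eps(x,\phi)\,dx\le\E F(u).
\end{equation}
\end{proposition}

\begin{proof}
We start with the computation from \cite{VL}. For smooth $u$, the fields
$(\nabla_xp)(x,u)$ and $\nabla u^T(\nabla_zp)(x,u)$ have compact support.
Integrating the difference of their divergences gives
\[
  \int_\Omega(\Delta_xp)(x,u)\,dx
  =\int_\Omega\langle\nabla_zp(x,u),\Delta u\rangle+D_z^2p(x,u)[\nabla u]\,dx.
\]
This extends to $u\in\cU$ by mollification. With the largest admissible $q$, the
integral in \eqref{eq:G} therefore equals $\int_\Omega\ell_\eps(x,p(x,\cdot))\,dx$.
So $\cF_\eps(\bu)$ is at most the integral in \eqref{eq:fiber}.

For a.e.\ $x$, the function $\ell_\eps(x,\cdot)$ is concave on $\mathcal D_\eps$
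and continuous for $C^2$ convergence on $\Gamma$. Choose a dense sequence
$\phi_0=0,\phi_1,\dots$ in $\mathcal D_\eps$. Each $\ell_\eps(\cdot,\phi_k)$ is
locally integrable, and $\ell_\eps(\cdot,0)$ is bounded. Given $n$ and
$\Omega'\Subset\Omega$, partition $\Omega'$ into sets $E_k$ on which $\phi_k$ is
the best of $\phi_0,\dots,\phi_n$. Let $\chi_k$ be the indicator functions of
these sets, mollified with a common kernel, and put
$p=\sum_k\chi_k(x)\phi_k(z)$. Each $p(x,\cdot)$ is a convex combination of
$\phi_0,\dots,\phi_n$. Using concavity and letting the mollification radius tend
to zero, we get
\[
  \cF_\eps(\bu)\ge\int_{\Omega'}\max_{k\le n}\ell_\eps(x,\phi_k)\,dx
     +\int_{\Omega\setminus\Omega'}\ell_\eps(x,0)\,dx.
\]
Monotone convergence gives the equality in \eqref{eq:fiber}. Finally, the
definitions of $f_\eps^*$ and $h_\eps$ yield
$\ell_\eps(x,\phi)\le\E[f_\eps(x,u,\Delta u)+\eps(\omega|\nabla u|-1)_+^{2r}]$.
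Integrate and apply \eqref{eq:GN}. \qed
\end{proof}

\subsection{Second derivatives of singular superpositions}\label{sec:rigid}

A test function cannot distinguish graphs that pass through the same point. We
show that in a singular superposition, such graphs share their second derivative.

\begin{proposition}\label{prop:rigid}
Let $I$ be a bounded open interval and let $u_\theta\in W^{2,1}(I)$ be jointly
measurable with $\E\|u\|_{W^{2,1}}<\infty$. Suppose that the law of $u(x)$ is
Lebesgue singular for a.e.\ $x$. Then, for a.e.\ $x$, both $u'(x)$ and $u''(x)$
are almost surely equal to Borel functions of $u(x)$.
\end{proposition}

\begin{proof}
We use $C^1$ representatives and write $P=dx\otimes\pi$. For $L\in\mathbb N$, let
$S_L$ be the set of $(x,\theta)$ with
\[
  |u_\theta'(x)|\le L,\qquad
  |u_\theta'(\bar x)-u_\theta'(x)|\le L|\bar x-x|\quad\text{for all }\bar x\in I.
\]
Since $u_\theta'$ is bounded and differentiable a.e., these sets increase to a
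set of full measure.

\medskip\noindent\emph{Step 1: a counting criterion.}
Let $S,S'\subset S_L$ be measurable. Let $\sigma_x,\sigma_x'$ be the images under
$\theta\mapsto u_\theta(x)$ of the restrictions of $\pi$ to their $x$-sections.
Fix $\delta=4^{-k}$, $k\in\mathbb N$, and write $w=u_\theta-u_{\theta'}$. Call
$(x,\theta,\theta')$ an \emph{encounter} if $(x,\theta)\in S$, $(x,\theta')\in S'$
and $|w(x)|\le\delta$. The total measure of encounters is
\[
  n(\delta)=\int_I\int_\R\sigma_x'([z-\delta,z+\delta])\,d\sigma_x(z)\,dx.
\]
The \emph{level} of an encounter is the least $t\in2^{\mathbb Z}$ with
$t\ge\max\{|w'(x)|,\sqrt\delta\}$. Thus $t\le4L$. For each such $t$, divide $I$
into $\lceil8L|I|/t\rceil\le C/t$ equal intervals $Q$. Then $t/C\le|Q|\le t/(8L)$,
where $C$ depends only on $L$ and $I$.

Fix $\theta,\theta'$ and suppose that $Q$ contains an encounter of level $t$. By
the definition of $S_L$, $w'$ stays within $t/4$ of its value at this encounter
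throughout $Q$. If $t>\sqrt\delta$, then $|w'|>t/4$ on $Q$, so
$\{|w|\le\delta\}\cap Q$ has length at most $8\delta/t$. If $t=\sqrt\delta$, the
same bound holds because $|Q|\le t$.

Suppose that, for all $\delta,\theta,Q$, the set of $\theta'$ whose encounters of
level $t$ in $Q$ have positive length has probability at most $N(t)$. Summing
over $Q$ and $t$ gives $n(\delta)\le C\delta\sum_tN(t)/t^2$. We deduce:
\begin{equation}\label{eq:crit}
  \sum_{t\in2^{\mathbb Z},\,t\le4L}\frac{N(t)}{t^2}<\infty
  \quad\Longrightarrow\quad\sigma_x\perp\sigma_x'\ \text{ for a.e. }x.
\end{equation}
Indeed, by Fatou's lemma, $\sigma_x'([z-\delta,z+\delta])/\delta$ has finite
lower limit for a.e.\ $x$ and $\sigma_x$-a.e.\ $z$. But $\sigma_x'$ is Lebesgue
singular, so this quotient tends to infinity for $\sigma_x'$-a.e.\ $z$
\cite[Ch.~7]{Rud}.

\medskip\noindent\emph{Step 2: the first derivative.}
For rational $\alpha<\beta$, take $S=S_L\cap\{u'\le\alpha\}$ and
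$S'=S_L\cap\{u'\ge\beta\}$. We may use $N(t)=0$ for $t<\beta-\alpha$ and $N(t)=1$
otherwise. Apply \eqref{eq:crit} and let $L\to\infty$. For a.e.\ $x$, the
conditional law of $u'(x)$ given $u(x)$ almost surely does not charge both
$(-\infty,\alpha]$ and $[\beta,\infty)$. As this holds for all such
$\alpha,\beta$, it is a point mass.

\medskip\noindent\emph{Step 3: two transport equations.}
Let $J(x,\theta)=(x,u_\theta(x),u_\theta'(x))$ and let $\nu=J_\#P$, a finite
measure on $\R^3$ with coordinates $y=(x,z,\zeta)$. Fix a measurable
$\Theta_0\subset\Theta$ and define $a,\lambda,b\in L^1(\nu)$ by
\[
  a\nu=J_\#(u''P),\qquad\lambda\nu=J_\#(1_{\Theta_0}P),\qquad
  b\nu=J_\#(1_{\Theta_0}u''P).
\]
It suffices to show that $Z=\{b\ne\lambda a\}$ is $\nu$-null for every
$\Theta_0$. Then $u''-a\circ J$ has integral zero over all measurable rectangles
in $I\times\Theta$, so it vanishes $P$-a.e., and Step~2 finishes the proof.

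Put $V_1=\partial_x+\zeta\partial_z$ and $V_2=\partial_\zeta$. Integrating
$\frac{d}{dx}\psi(J)$ over $I\times\Theta$ and over $I\times\Theta_0$ gives, for
$\psi\in C_c^\infty(I\times\R^2)$,
\begin{equation}\label{eq:transport}
  \int(V_1\psi+aV_2\psi)\,d\nu=0=\int(\lambda V_1\psi+bV_2\psi)\,d\nu.
\end{equation}

\medskip\noindent\emph{Step 4: blow-up.}
For $t\in2^{\mathbb Z}$, consider the boxes
\[
  B_t(y)=\{(\bar x,\bar z,\bar\zeta):|\bar x-x|<t,\
     |\bar z-z-\zeta(\bar x-x)|<t^2,\ |\bar\zeta-\zeta|<t\}.
\]
We claim that
\begin{equation}\label{eq:decay}
  \sup_t\,t^{-7/2}\nu(B_t(y))<\infty\qquad\text{for $\nu$-a.e. }y\in Z.
\end{equation}
If $B_t(y)$ meets $B_{t'}(y')$ and $t'\le t$, then $y'\in B_{2t}(y)$ by the
triangle inequality. Selecting maximal disjoint families of boxes in order of
decreasing $t$ therefore shows that
$\sup_{t\le1}\nu(B_{2t}(y))^{-1}\int_{B_t(y)}|g|\,d\nu$ exceeds $\alpha$ on a set
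of $\nu$-measure at most $\|g\|_{L^1(\nu)}/\alpha$. By density of continuous
functions, every $g\in L^1(\nu)$ satisfies, for $\nu$-a.e.\ $y$,
\begin{equation}\label{eq:Leb}
  \int_{B_t(y)}|g-g(y)|\,d\nu=o\big(\nu(B_{2t}(y))\big)\qquad(t\to0).
\end{equation}
Fix $y\in Z\cap\operatorname{supp}\nu$ with $x\in I$ such that \eqref{eq:Leb}
holds for $a,\lambda,b$. The affine map
\[
  (\bar x,\bar z,\bar\zeta)\mapsto
  (x+t\bar x,\ z+t\zeta\bar x+t^2\bar z,\ \zeta+t\bar\zeta)
\]
sends $B_1(0)$ onto $B_t(y)$ and $V_i$ to $tV_i$. Pull $\nu$ back to $B_1(0)$
and divide by $\nu(B_{2t}(y))$. The resulting measures have mass at most one.
Let $\nu_0$ be a weak$^*$ limit along a sequence $t\to0$. By \eqref{eq:Leb}, it
satisfies \eqref{eq:transport} on $B_1(0)$ with the constant coefficients
$a(y),\lambda(y),b(y)$. Since $b(y)\ne\lambda(y)a(y)$, it annihilates all
$V_1\psi$ and $V_2\psi$. Now $\partial_z\psi=V_2V_1\psi-V_1V_2\psi$ and
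$\partial_x\psi=V_1\psi-\partial_z(\zeta\psi)$. Hence $\nu_0$ is a multiple,
possibly zero, of Lebesgue measure, and
$\nu_0(B_{1/4}(0))=\nu_0(B_{1/2}(0))/16$.

This holds for every limit, so $m_k=\nu(B_{2^{-k}}(y))$ satisfies
\[
  m_{k+3}=m_{k+2}/16+o(m_k).
\]
Let $\kappa=2^{-7/2}>1/16$. For large $k$, the error term is at most
$(\kappa^3-\kappa^2/16)m_k$. Induction gives $m_k=O(\kappa^k)$, which proves
\eqref{eq:decay}.

\medskip\noindent\emph{Step 5: conclusion.}
Suppose that $\nu(Z)>0$. By \eqref{eq:decay}, for some $L$ the set
\[
  S=\{(x,\theta)\in S_L:\nu(B_t(J(x,\theta)))\le Lt^{7/2}
     \text{ for all }t\in2^{\mathbb Z}\}
\]
has positive measure. We use Step~1 with $S'=S$. Fix $t,\theta,Q$ and choose
$x_0\in Q$ with $(x_0,\theta)\in S$; if there is none, there are no encounters.
If $\theta'$ has an encounter of level $t$ in $Q$, then $|w'|\le5t/4$ and
$|w|\le2t^2$ on $Q$. Also, for $x\in Q$,
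\[
  |u_\theta'(x)-u_\theta'(x_0)|\le\tfrac t8,\qquad
  |u_\theta(x)-u_\theta(x_0)-u_\theta'(x_0)(x-x_0)|\le\tfrac{t^2}{64}.
\]
So $J(x,\theta')\in B_{2t}(J(x_0,\theta))$ for \emph{all} $x\in Q$. We may
therefore take $N(t)=L(2t)^{7/2}/|Q|\le Ct^{5/2}$. Now \eqref{eq:crit} gives
$\sigma_x\perp\sigma_x$ for a.e.\ $x$. Hence $P(S)=0$, a contradiction. \qed
\end{proof}

\subsection{The energy identity}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $d,s\ge1$ and let $f$ be Borel, convex in $\xi$ and subject to
\eqref{eq:growth}. Every superposition satisfies
$\cF(\bu)\le\cG(\bu)\le\E F(u)$. Every singular superposition satisfies
\begin{equation}\label{eq:main}
  \cG\Big(\int_\Theta\delta_{u_\theta}\,d\pi(\theta)\Big)
  =\int_\Theta F(u_\theta)\,d\pi(\theta).
\end{equation}
\end{theorem}

\begin{proof}
The inequalities follow from Proposition~\ref{prop:fiber}. Let the superposition
be singular. Fix a component $u^k$, a direction $e_i$ and an axis-parallel cube
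compactly contained in $\Omega$. By Fubini's theorem,
Proposition~\ref{prop:rigid} applies to $u^k$ on almost every segment of the cube
in direction $e_i$, after discarding a null set of $\theta$. So
\[
  \E\,\big|\partial_i^2u^k(x)-\E[\partial_i^2u^k(x)\mid u^k(x)]\big|
\]
vanishes a.e.\ on almost every such segment. This quantity is measurable in $x$,
as one sees by conditioning on dyadic partitions of $\R$ and passing to the
limit. Hence it vanishes a.e. Summing over $i$, we find for a.e.\ $x$ a Borel map
$a$ with $\Delta u(x)=a(u(x))$ almost surely. Fix such an $x$ at which the
marginals are singular and $\E(|\nabla u|^{2r}+|\Delta u|^r)<\infty$.

Next we use that derivatives are not closable with respect to a singular measure,
a phenomenon familiar from \cite{BBS}. Let $\sigma$ be a marginal of $\bu_x$ and
let $[\alpha,\beta]$ be the corresponding projection of $\Gamma$. There are
smooth $0\le\chi_n\le1$ with $\chi_n\to1$ in $L^1(\alpha,\beta)$ and
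$\chi_n\to0$ in $L^{r'}(\sigma)$. Define
\[
  T_n(\alpha)=\alpha,\qquad T_n'(\alpha)=\chi_n(\alpha),\qquad T_n''=\chi_n'\chi_m,
\]
with $m=m(n)$ so large that $|T_n'-\chi_n|\le1/n$ on $[\alpha,\beta]$ and
$\|T_n''\|_{L^{r'}(\sigma)}\le1/n$. Doing this in each coordinate gives smooth
maps $T_n\colon\R^s\to\R^s$ that converge uniformly on $\Gamma$ to the identity.
Their Jacobians are uniformly bounded on $\Gamma$, and $DT_n,D^2T_n\to0$ in
$L^{r'}(\bu_x)$.

For smooth $g\colon\R^s\to\R^s$, put
$\phi_n(z)=\langle g(T_n(z)),z-T_n(z)\rangle$. By the chain rule,
\[
  |\nabla\phi_n-g\circ T_n|+|D^2\phi_n|\le C(|DT_n|+|D^2T_n|)\quad\text{on }\Gamma.
\]
Thus $\nabla\phi_n\to g$ and $D^2\phi_n\to0$ in $L^{r'}(\bu_x)$. For $\eps>0$,
H\"older's inequality and \eqref{eq:bounds} give
\[
  \sup_{\phi\in\mathcal D_\eps}\ell_\eps(x,\phi)
  \ge\E\big[\langle g(u),a(u)\rangle-f_\eps^*(x,u,g(u))\big].
\]
By density and \eqref{eq:bounds}, this extends to all $g\in L^{r'}(\bu_x;\R^s)$.
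Choose a Borel selection $g(z)\in\partial_\xi f(x,z,a(z))$. It belongs to this
space because convexity and \eqref{eq:growth} imply $|g|\le C(1+|a|^{r-1})$. As
$\eps\to0$, the right-hand side tends to $\E f(x,u,\Delta u)$ by dominated
convergence. The left-hand side is at least $\ell_\eps(x,0)\ge-C$. So
\eqref{eq:fiber} and Fatou's lemma give
$\cG(\bu)\ge\liminf_{\eps\to0}\cF_\eps(\bu)\ge\E F(u)$. \qed
\end{proof}

In particular, all singular superpositions with the same fibers have the same
mean energy. On them, $\cG$ agrees with the optimal lifting of \cite{Lav}.

\subsection{Connection to the lifting with concave test functions}\label{sec:old}

We now determine what is lost by keeping $\eps=0$. Let $\mathcal C_x$ be the cone
of all $g\in L^{r'}(\bu_x;\R^s)$ such that $-g$ is cyclically monotone on a set
of full $\bu_x$-measure. This means that
$\sum_j\langle g(z_j),z_{j+1}-z_j\rangle\ge0$ for every finite cycle in that set.
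Let $\tau_x=\E[|\nabla u(x)|^2\delta_{u(x)}]$, a finite measure for a.e.\ $x$.

\begin{theorem}\label{thm:old}
Let $f$ be as in Theorem~\ref{thm:main} and consider a superposition.
\begin{enumerate}
\item[(a)] If $\bu_x$ is concentrated on an $\mathcal H^1$-null set for a.e.\ $x$, then
\begin{equation}\label{eq:old}
  \cF(\bu)=\int_\Omega\sup_{g\in\mathcal C_x}
     \E\big[\langle g(u),\Delta u\rangle-f^*(x,u,g(u))\big]\,dx.
\end{equation}
\end{enumerate}
Now let $f$ also be differentiable in $\xi$, and put
$Y(x)=\nabla_\xi f(x,u(x),\Delta u(x))$.
\begin{enumerate}
\item[(b)] Under the assumption of (a), $\cF(\bu)=\E F(u)$ if and only if, for
a.e.\ $x$, there is $g\in\mathcal C_x$ with $Y(x)=g(u(x))$ almost surely.
\item[(c)] If $s=1$, with no assumption on the fibers, $\cF(\bu)=\E F(u)$ if and
only if the following holds for a.e.\ $x$. There is a non-increasing
$g\colon\R\to[-\infty,\infty]$ with $Y(x)=g(u(x))$ almost surely, and $g$ is
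constant on every compact interval on which $\tau_x$ dominates a positive
multiple of Lebesgue measure.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:fiber}, we may work at a fixed $x$ with
$\E(|\nabla u|^2+|\Delta u|^r)<\infty$. Call $g$ \emph{attainable} if there are
$\phi_n\in\mathcal D_0$ with $\nabla\phi_n\to g$ in $L^{r'}(\bu_x)$ and
$\int|D^2\phi_n|\,d\tau_x\to0$. The attainable maps form a closed convex cone
that contains the constants. For such $g$, $\ell_0(x,\phi_n)$ converges to the
expectation in \eqref{eq:old}.

\medskip\noindent(a)
For $\phi\in\mathcal D_0$, we have $\nabla\phi\in\mathcal C_x$ and
$D^2\phi(u)[\nabla u]\le0$. This gives ``$\le$''. It remains to show that every
$g\in\mathcal C_x$ is attainable. By closedness, we may replace $g(z)$ by
$g(z)-\beta z$ with $\beta>0$. A cyclically monotone set lies in the
subdifferential of a proper convex function \cite[Thm.~24.8]{Roc}. Hence there is
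a real function $\psi$ on a set $Z$ of full measure with
\begin{equation}\label{eq:support}
  l_y(z):=\psi(y)+\langle g(y),z-y\rangle\ge\psi(z)+\tfrac\beta2|z-y|^2
  \qquad(y,z\in Z).
\end{equation}
First choose $L$ large. Then use Lusin's theorem to choose a compact
$S\subset Z\cap\{|g|\le L\}$ on which $g$ is continuous. In this way,
$\int_{\Gamma\setminus S}(L+|g|)^{r'}d\bu_x$ can be made arbitrarily small.

Let $\varphi$ be the minimum of the $l_y$ over a finite $\kappa$-net of $S$. It
is concave, piecewise affine and $L$-Lipschitz. Let $z\in S$, let $y_0$ be a net
point within $\kappa$ of $z$, and suppose that $l_y$ attains the minimum at some
point within $\kappa$ of $z$. Then
\[
  l_y(z)\le l_{y_0}(z)+2L\kappa\le\psi(z)+4L\kappa,
\]
so $|z-y|^2\le8L\kappa/\beta$ by \eqref{eq:support}. Let $\phi$ be the
mollification of $\varphi(\cdot+b)$ at radius $\delta$, where
$|b|+\delta\le\kappa$. For small $\kappa$, $\nabla\phi$ is uniformly close to $g$
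on $S$, and it is bounded by $L$ everywhere. So it is as close to $g$ in
$L^{r'}(\bu_x)$ as we wish, uniformly in $b$ and $\delta$.

The Hessian of $\phi$ is bounded by $CL/\delta$. It vanishes outside the
$\delta$-neighborhoods of finitely many hyperplanes
$\{\langle n_j,z+b\rangle=t_j\}$. The image of $\tau_x$ under
$\langle n_j,\cdot\rangle$ is singular, because $\tau_x\ll\bu_x$ is concentrated
on an $\mathcal H^1$-null set. Its density is therefore zero at
Lebesgue-a.e.\ point. For a.e.\ $b$, the neighborhoods thus have $\tau_x$-measure
$o(\delta)$, and $\int|D^2\phi|\,d\tau_x\to0$ as $\delta\to0$.

\medskip\noindent\emph{Necessity in} (b) \emph{and} (c).
The difference $\E f(x,u,\Delta u)-\ell_0(x,\phi)$ equals
\[
  \E\big[f(x,u,\Delta u)+f^*(x,u,\nabla\phi(u))-\langle\nabla\phi(u),\Delta u\rangle\big]
  +\E\big[-D^2\phi(u)[\nabla u]\big].
\]
Both integrands are non-negative. If $\cF(\bu)=\E F(u)$, then for a.e.\ $x$ both
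terms tend to zero along some sequence $\phi_n\in\mathcal D_0$. As a function of
$\nabla\phi(u)$, the first integrand is continuous and coercive, and its only
zero is $Y(x)$. Along a subsequence, $\nabla\phi_n(u(x))\to Y(x)$ almost surely.
Note that $Y(x)\in L^{r'}(\pi)$ by \eqref{eq:growth}.

For (b), take $g=\lim\nabla\phi_n$ where the limit exists. For (c), Helly's
theorem gives a further subsequence such that $\phi_n'$ converges everywhere on
$\Gamma$ to a non-increasing extended-real function $g$. Extend $g$ by constants.
If $\tau_x\ge\kappa\,dz$ on $[\alpha,\beta]$ with $\kappa>0$ and $\alpha<\beta$, then
\[
  0\le\kappa\big(\phi_n'(\alpha)-\phi_n'(\beta)\big)\le\int|\phi_n''|\,d\tau_x\to0,
\]
so $g(\alpha)=g(\beta)$.

\medskip\noindent\emph{Sufficiency.}
In (b), insert $g$ into \eqref{eq:old}. In (c), we show that $g$ is attainable.
It is an $L^{r'}(\bu_x)$ limit of constants plus positive combinations of
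indicator functions of sets $\{g>\alpha\}$. So it suffices to treat one such set,
of the form $(-\infty,t]$ or $(-\infty,t)$. Put $I_n=[t,t+\frac1n]$ in the first
case and $I_n=[t-\frac1n,t]$ in the second. As $g$ is not constant on $I_n$, the
measure $\tau_x$ does not dominate $\frac1n\,dz$ there. Hence there is a
continuous probability density $\psi_n$, supported in the interior of $I_n$, with
$\int\psi_n\,d\tau_x<\frac1n$. The functions $\phi_n'(z)=\int_z^\infty\psi_n$
converge boundedly and everywhere to the required indicator function. \qed
\end{proof}

\section{Examples and consequences}\label{sec:ex}

\para{The role of singularity}
Let $z_0$ be an interior point of $\Gamma$, let $\alpha>0$ be small, and let
$\theta$ be uniform on $[0,2\pi]$. The fibers of
\[
  u_\theta(x)=z_0+\alpha\cos(nx_1+\theta)\,e_1
\]
do not depend on $n$, whereas $\E F(u)\to\infty$ as $n\to\infty$ by
\eqref{eq:growth}. They lie on a segment, and all their marginals but one are
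point masses. So for every admissible $f$, \emph{no} functional of $\bu$
satisfies \eqref{eq:main} on the class obtained by allowing one non-singular
marginal, or by allowing fibers of finite length.

\para{Two graphs}
Let $f=\rho(x,z)+\frac12|\xi|^2$ with $\rho$ bounded and Borel. Under the
assumption of Theorem~\ref{thm:old}(a), formula \eqref{eq:old} becomes
\[
  \E F(u)-\cF(\bu)=\frac12\int_\Omega\inf_{g\in\mathcal C_x}\E|\Delta u-g(u)|^2\,dx.
\]
Take $\bu=\lambda\delta_{u_1}+(1-\lambda)\delta_{u_2}$ with $u_1,u_2\in\cU$ and
$0<\lambda<1$, and let $w=u_1-u_2$. Where $w\ne0$, the only constraint on $g$ is
$\langle g(u_1)-g(u_2),w\rangle\le0$. On $\{w=0\}$, we have $\Delta w=0$ a.e.
Projecting onto a half-space gives
\begin{equation}\label{eq:two}
  \cF(\bu)=\lambda F(u_1)+(1-\lambda)F(u_2)
  -\frac{\lambda(1-\lambda)}2\int_{\{w\ne0\}}
     \frac{\langle w,\Delta w\rangle_+^2}{|w|^2}\,dx.
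\end{equation}
Thus $\cF$ undercharges graphs that bend away from each other. For $\cG$, the
last term is absent.

\para{Closing a relaxation gap}
Let $s=1$ and $\Gamma=[-3,3]$. Choose a smooth $\gamma$ with $1\le\gamma\le2$ on
$\Omega$ such that $k:=\Delta\gamma\in C_c^\infty(\Omega)$, $0\le k\le M$ and
$k\not\equiv0$. For example, add $\frac32$ to the Newtonian potential of a small
bump function.

\begin{proposition}\label{prop:gap}
Let $f=\Lambda\big||z|-\gamma(x)\big|+\frac12\xi^2$, with $r=2$ and $c_0=\frac12$.
For all sufficiently large $\Lambda$, the minima over all measure-valued maps and
over $\cU$, respectively, satisfy
\[
  \min\cF=0<\frac12\int_\Omega k^2\,dx=\min\cG=\min F.
\]
\end{proposition}

\begin{proof}
The pair $p=q=0$ shows that $\cF\ge0$, and \eqref{eq:two} gives
$\cF(\frac12\delta_\gamma+\frac12\delta_{-\gamma})=0$. For $\cG$, take
$\eps=\frac14$ and $p=k(x)\psi(z)$, where $\psi$ is smooth with $\psi(z)=|z|$ for
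$|z|\ge\frac12$. Define $q$ by equality in \eqref{eq:X}. The function
$\frac12\xi^2-\frac14(|\xi|-M)_+^2$ is convex, and its conjugate equals
$\frac12g^2$ for $|g|\le M$. So for $|z|\ge\frac12$ and
$\Lambda\ge\|\Delta k\|_\infty$,
\[
  \Delta_xp+q=|z|\Delta k+\Lambda\big||z|-\gamma\big|-\tfrac12k^2
  \ge\gamma\Delta k-\tfrac12k^2.
\]
For $|z|<\frac12$, the left-hand side is at least $\Lambda/2-C$ with $C$
independent of $\Lambda$, since $k$ has compact support. For large $\Lambda$, the
lower bound thus holds everywhere. Integrating by parts, we obtain for every $\bu$
\[
  \cG(\bu)\ge\frac12\int_\Omega k^2\,dx=F(\gamma).
\]
Since $\cG(\delta_u)=F(u)$ on $\cU$, the claim follows. \qed
\end{proof}

\para{Recovering global minimizers}
Suppose that a singular superposition $\bu$ minimizes $\cG$. By
Theorem~\ref{thm:main},
\[
  \E F(u)=\cG(\bu)\le\cG(\delta_v)=F(v)\qquad\text{for all }v\in\cU.
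\]
Hence $\min\cG=\min F$, and almost every $u_\theta$ is a global minimizer of $F$,
whichever representing superposition is chosen.

This conclusion is false for $\cF$. For $f=(|z|-\gamma(x))^2+\frac12\xi^2$, a
variant of the projection experiment in \cite{VL}, the mixture
$\frac12\delta_\gamma+\frac12\delta_{-\gamma}$ minimizes $\cF$ by
\eqref{eq:two}. Yet $\pm\gamma$ are not even critical points of $F$, because the
non-zero compactly supported function $k$ cannot be harmonic.

\section{Conclusion}

For integrands that are convex in the Laplacian with growth of order $r>1$, one
additional scalar dual variable turns the bound \eqref{eq:VL} into an energy
identity on all singular superpositions. For the original lifting, on fibers of
zero length, the loss is governed by the cone of cyclically monotone maps.
We do not claim that $\min\cG=\min F$ for all data terms, or that lifted
minimizers are always superpositions. Our arguments also leave open the case of
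linear growth, which includes the absolute Laplacian. A numerical implementation
would require an explicit value of the constant $K$ and is left to future work.

\begin{thebibliography}{99}

\bibitem{Alb} Alberti, G.: Rank one property for derivatives of functions with
bounded variation. Proc. Roy. Soc. Edinburgh Sect. A \textbf{123}, 239--274 (1993)

\bibitem{ABD} Alberti, G., Bouchitt\'e, G., Dal Maso, G.: The calibration method
for the Mumford--Shah functional and free-discontinuity problems. Calc. Var.
Partial Differential Equations \textbf{16}, 299--333 (2003)

\bibitem{BSL} Bostelmann, J., Saier, S., Lellmann, J.: Young measures for
sublabel-accurate lifting methods beyond TV regularization. arXiv:2612.34592 (2026)

\bibitem{BBS} Bouchitt\'e, G., Buttazzo, G., Seppecher, P.: Energies with respect
to a measure and applications to low dimensional structures. Calc. Var. Partial
Differential Equations \textbf{5}, 37--54 (1997)

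\bibitem{Car} Carioni, M.: A convex decomposition formula for the Mumford--Shah
functional in dimension one. J. Convex Anal. \textbf{25}, 1197--1221 (2018)

\bibitem{CBFG} Chernyavsky, A., Bramburger, J.J., Fantuzzi, G., Goluskin, D.:
Convex relaxations of integral variational problems: pointwise dual relaxation
and sum-of-squares optimization. arXiv:2110.03079 (2021)

\bibitem{DMMPR} De Philippis, G., Marchese, A., Merlo, A., Pinamonti, A.,
Rindler, F.: On the converse of Pansu's theorem. arXiv:2211.06081 (2022)

\bibitem{FM} Fischer, B., Modersitzki, J.: Curvature based image registration.
J. Math. Imaging Vision \textbf{18}, 81--85 (2003)

\bibitem{GT} Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential
Equations of Second Order, 2nd edn. Springer (1983)

\bibitem{Lav} Lavenant, H.: Lifting functionals defined on maps to measure-valued
maps via optimal transport. arXiv:2309.02260 (2023)

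\bibitem{Nir} Nirenberg, L.: On elliptic partial differential equations. Ann.
Scuola Norm. Sup. Pisa \textbf{13}, 115--162 (1959)

\bibitem{PCBC} Pock, T., Cremers, D., Bischof, H., Chambolle, A.: Global
solutions of variational models with convex regularization. SIAM J. Imaging Sci.
\textbf{3}, 1122--1145 (2010)

\bibitem{Roc} Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

\bibitem{Rud} Rudin, W.: Real and Complex Analysis, 3rd edn. McGraw-Hill (1987)

\bibitem{VHBL} Vogt, T., Haase, R., Bednarski, D., Lellmann, J.: On the
connection between dynamical optimal transport and functional lifting.
arXiv:2007.02587 (2020)

\bibitem{VL} Vogt, T., Lellmann, J.: Functional liftings of vectorial variational
problems with Laplacian regularization. In: SSVM 2019, pp. 559--571. Springer
(2019). arXiv:1904.00898

\end{thebibliography}
\end{document}
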